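# POSITIVE SEMIDEFINITENESS OF ROBUST BINNED COVARIANCE MATRICES FOR REDUCED RANK SPATIAL MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- A binned covariance matrix can be built by applying a measure of size to all pairwise sums and differences of the residuals in two bins. The root mean square gives the classical matrix of fixed rank kriging, and the median absolute deviation (MAD) gives a robust proposal. We ask whether a robust measure can keep the matrix positive semidefinite. Under a mild continuity condition, semidefiniteness for all triples of bins forces the measure either to ignore the bin levels or to register them through the arithmetic mean. If the measure is weakly continuous at normally smoothed distributions, then the limiting matrix is either diagonal at all such distributions or indefinite at some of them. For the MAD with $M$ contaminated normal bins of common variance, the least contamination that can destroy semidefiniteness has order $M^{-1/2}$. When the variances are free, every symmetric matrix with positive diagonal is a possible limit exactly when the contamination level is at least $1-1/\sqrt2$.

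**Key-Words:**

- *fixed rank kriging; contaminated data; median absolute deviation; polarization; positive definite kernel.*

## 1. INTRODUCTION

Reduced rank models make kriging feasible for large datasets by describing the spatial dependence through a small number of latent variables. In Fixed Rank Kriging (Cressie and Johannesson [4]) the data are written as

$$\mathbf Z=\mathbf X\boldsymbol\beta+\mathbf S\boldsymbol\eta+\boldsymbol\varepsilon, \tag{1.1}$$

where $\mathbf S$ holds known basis functions, $\boldsymbol\eta$ has covariance matrix $\mathbf V$, and the errors have variance $\nu^2$. Moment estimation splits the domain into $M$ bins, forms an empirical matrix from the detrended residuals $\mathbf D_1,\dots,\mathbf D_M$ of the bins, and fits $\boldsymbol\Sigma_M=\overline{\mathbf S}\mathbf V\overline{\mathbf S}'+\nu^2\mathbf I_M$ to it. Here $\overline{\mathbf S}$ contains the bin averages of the rows of $\mathbf S$.

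The empirical matrix of [4] has diagonal elements $\operatorname{avg}(\mathbf D_m^2)$ and off-diagonal elements $\operatorname{avg}(\mathbf D_m)\operatorname{avg}(\mathbf D_{m'})$. It is always positive semidefinite (PSD), but one outlier can ruin it. Jelsema *et al.* [8] proposed a robust replacement based on the identity $4\operatorname{cov}(A,B)=\operatorname{var}(A+B)-\operatorname{var}(A-B)$. Since observations in different bins are not paired, they apply the squared MAD to the collections $\mathbf D_m\oplus\mathbf D_{m'}$ and $\mathbf D_m\ominus\mathbf D_{m'}$ of all pairwise sums and differences.

If the MAD in this recipe is replaced by the root mean square, the result is exactly the matrix of [4]. The two estimators therefore belong to one family, indexed by a measure of size. This raises the question that we study: *does the family have a member that is robust and also PSD?*

For paired data, the use of a robust scale in the covariance identity goes back to Gnanadesikan and Kettenring [6]. Matrices assembled in this way need not be PSD (Devlin *et al.* [5]), and Maronna and Zamar [10] developed a correction. Oja *et al.* [13] and Nordhausen and Tyler [12] showed that robust covariances of independent skewed variables need not vanish, and that passing to differences of observations removes this effect. The closest impossibility result known to us is due to Virta [15]. Under Wasserstein continuity at normal laws, he shows that the standard deviation is the only normalized scale whose square is a quadratic form over the projections of every random vector.

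That result does not decide our question. The pairwise construction involves only product distributions, and we ask for an inequality rather than an identity. Both robust and non-robust measures other than the standard deviation satisfy this inequality. We show that, under continuity conditions, the robust ones can do so only by making the limiting matrix diagonal.

We first define the family and identify its limit (Section 2). We then give the general results (Section 3) and find how much contamination the MAD matrix tolerates (Section 4). Some remarks for practice follow (Section 5), and the proofs are in the Appendix.

## 2. PAIRWISE ESTIMATION

### 2.1. The family of estimators

We identify a sample with its empirical law. If $X$ has law $F$, we write $aF$, $F+b$ and $\check F$ for the laws of $aX$, $X+b$ and $-X$. The point mass at $a$ is $\delta_a$. A law of the form $(1-\epsilon)F+\epsilon H$, where these products denote mixing weights, is an *$\epsilon$-contamination* of $F$.

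A *size functional* is a map $T$ from laws to $[0,\infty)$ such that $T(aF)=|a|T(F)$ for all real $a$. It is *location invariant* if $T(F+b)=T(F)$ for all $b$. We do not require this property. Define

$$K(F,G)=\tfrac14\left[T^2(F*G)-T^2(F*\check G)\right], \tag{2.1}$$

which is symmetric in $F$ and $G$. Let $\boldsymbol\Sigma^{(T)}(F_1,\dots,F_M)$ have diagonal elements $T^2(F_m)$ and off-diagonal elements $K(F_m,F_{m'})$.

Let $\hat F_m$ be the empirical law of $\mathbf D_m$. The pairwise sums and differences of two bins have empirical laws $\hat F_m*\hat F_{m'}$ and $\hat F_m*(\hat F_{m'})^\vee$. The estimator based on $T$ is therefore

$$\hat{\boldsymbol\Sigma}^{(T)}_M=\boldsymbol\Sigma^{(T)}(\hat F_1,\dots,\hat F_M). \tag{2.2}$$

The root mean square gives the estimator of [4]. The estimator of [8] uses $\operatorname{MAD}(X)=q^{-1}\operatorname{med}|X-\operatorname{med}X|$, where $q=\Phi^{-1}(3/4)$. A median that is not unique is taken to be the midpoint.

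### 2.2. The limiting matrix

Suppose that each $\hat F_m$ converges weakly to $F_m$, and that $T$ is weakly continuous at the laws $F_m$, $F_m*F_{m'}$ and $F_m*\check F_{m'}$. Since convolution is weakly continuous, $\hat{\boldsymbol\Sigma}^{(T)}_M$ converges to $\boldsymbol\Sigma^{(T)}(F_1,\dots,F_M)$, whatever the dependence between the bins. We call this the *limiting matrix*. The MAD is weakly continuous at every law for which both medians in its definition are unique. This includes every law with a strictly increasing distribution function.

For the MAD, $K(F,G)=0$ whenever one of the two laws is symmetric about some point. Skewness changes this. If $F$ is the standard exponential law, then $F*\check F$ is Laplace, with unscaled MAD $\log2$. The law $F*F$ is gamma, with median $m\approx1.678$ solving $(1+m)e^{-m}=1/2$. Its mass within $\log 2$ of $m$ is

$$\frac34-\frac{5\log2}{4(1+m)}\approx0.43<\frac12 .$$

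Hence $K(F,F)>0$. Numerically, $K(F,F)/\operatorname{MAD}^2(F)\approx0.21$.

Independent exponential errors with no latent process satisfy the stationarity and mixing conditions of [8], and they give a diagonal $\boldsymbol\Sigma_M$. The consistency theorem of [8] should therefore be read as convergence to the limiting matrix, which in general differs from $\boldsymbol\Sigma_M$.

## 3. DEFINITENESS PROPERTIES

Let $N_s$ be the normal law with mean zero and variance $s$. Let $\mathcal G$ be the class of *normally smoothed* laws $F*N_s$, with $F$ arbitrary and $s>0$. This class contains the law of any signal observed with independent normal measurement error. Each theorem uses one or two of the following assumptions.

1. $T$ is defined on empirical laws, and $T(F_n)\to T(\delta_1)$ whenever $\int(x-1)^2\,dF_n(x)\to0$.

2. $T$ is defined on all laws and is weakly continuous at every law in $\mathcal G$.

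3. For any $P_1,\dots,P_p\in\mathcal G$, the value of $T$ at the mixture with weights $\lambda_1,\dots,\lambda_p$ is a real analytic function of the weights on the open simplex.

Assumption 1 holds for both the root mean square and the MAD. Assumption 2 expresses qualitative robustness in the sense of Hampel [7]. The MAD, the interquartile range and the uncentered measure $\operatorname{med}|X|$ satisfy all three assumptions. For Assumption 3 this follows from the implicit function theorem, because laws in $\mathcal G$ have analytic distribution functions with positive derivative.

### 3.1. Finite samples

A location invariant $T$ gives a matrix that is unchanged when a constant is added to any bin. It therefore misses the bin levels, from which the off-diagonal elements of [4] are made. A natural repair is to drop the centering and use, say, $\operatorname{med}|X|$. Our first theorem shows that no such repair is both PSD and resistant to a single outlier.

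**Theorem 3.1.** *Let $T$ satisfy Assumption 1 and put $c=T^2(\delta_1)$. Suppose that $\hat{\boldsymbol\Sigma}^{(T)}_3$ is PSD for all triples of samples, of any sizes. Then there is a location invariant size functional $T_0$ such that, for every sample $\mathbf D$,*

$$T^2(\mathbf D)=c\operatorname{avg}(\mathbf D)^2+T_0^2(\mathbf D). \tag{3.1}$$

*Consequently $\hat{\boldsymbol\Sigma}^{(T)}_M=c\,\bar{\mathbf d}\bar{\mathbf d}'+\hat{\boldsymbol\Sigma}^{(T_0)}_M$, where $\bar{\mathbf d}$ is the vector of bin averages. If, in addition, $\hat{\boldsymbol\Sigma}^{(T)}_{M+1}$ is always PSD, then so is $\hat{\boldsymbol\Sigma}^{(T_0)}_M$.*

Thus either $c=0$ and the bin levels are ignored, or one observation can make the matrix arbitrarily large.

Two bins would not suffice. For $T(\mathbf D)=\operatorname{avg}|\mathbf D|$, the triangle inequality gives $|K(F,G)|\le T(F)T(G)$. Yet (3.1) fails, since $T^2(\mathbf D+x)$ is not always quadratic in $x$. Assumption 1 cannot be omitted either, because the absolute midrange always gives a PSD matrix of rank at most one.

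### 3.2. Robust functionals

Theorem 3.1 leaves open the location invariant case, which contains the MAD. Without robustness, this case includes PSD matrices that are not diagonal. To see this, let $b_F$ be the characteristic function of $2X_1-X_2-X_3$, where the $X_i$ are independent with law $F$ of finite variance $v$, and put

$$T^2(F)=\int_0^\infty\big(|b_F|-\operatorname{Re}b_F\big)\frac{dt}{t^3}.$$

The integrand in parentheses is at most $2$, and at most $9v^2t^4$ when $6vt^2\le1$. Hence $T^2(F)$ is bounded by a constant times $v$, and Assumption 1 holds. Since $b_{F*G}=b_Fb_G$,

$$K(F,G)=\frac12\int_0^\infty\operatorname{Im}b_F\,\operatorname{Im}b_G\,\frac{dt}{t^3}.$$

This is a nonzero PSD kernel. Also $T^2(F)\ge K(F,F)$, because $|b|-\operatorname{Re}b\ge\frac12(\operatorname{Im}b)^2$ for $|b|\le1$. So all the matrices are PSD.

Our main result says that nothing of this kind is possible for a robust functional.

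**Theorem 3.2.** *Let $T$ satisfy Assumption 2. Then exactly one of the following holds.*

*(a) $K(F,G)=0$ for all $F,G\in\mathcal G$, so that every limiting matrix with bin laws in $\mathcal G$ is diagonal.*

*(b) There are $F,G\in\mathcal G$ and $\kappa>0$ such that, for all large $N$, the limiting matrix for $N$ bins with law $F$ and $N$ bins with law $G$ has an eigenvalue at most $-\kappa N$.*

*Case (b) holds whenever $T$ is not location invariant on $\mathcal G$.*

Both cases occur. The $Q_n$ functional of Rousseeuw and Croux [14] depends on $F$ only through $F*\check F$, so it falls in case (a), as in [13]. The MAD falls in case (b), by the exponential example and continuity. In case (b) the estimator itself is indefinite for large bin sizes, by Section 2.2.

One might hope that the failure is confined to laws far from the working model. For analytic functionals it is not.

**Theorem 3.3.** *Let $T$ satisfy Assumptions 2 and 3 and fall in case (b). For every $F_0\in\mathcal G$ and every $\epsilon\in(0,1)$, there are finitely many $\epsilon$-contaminations of $F_0$ and a $\kappa>0$ with the following property. For all large $N$, the limiting matrix for $N$ bins of each of these laws has an eigenvalue at most $-\kappa N$.*

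## 4. CONTAMINATION STUDY

We now take $T=\operatorname{MAD}$ and contaminated normal bins. The distribution functions involved are strictly increasing, so each matrix below is the almost sure limit of the estimator of [8] under independent sampling.

### 4.1. Small contamination

Consider bins whose laws are $\epsilon$-contaminations of normal laws with variance one. Let $\epsilon_M$ be the supremum of the $\epsilon$ for which all such $M\times M$ limiting matrices are PSD. Write $\phi$ for the standard normal density.

**Theorem 4.1.** *As $M\to\infty$,*

$$0<\liminf\sqrt M\,\epsilon_M\le\limsup\sqrt M\,\epsilon_M\le\sqrt{12\,q\,\phi(q)}\approx1.60 .$$

*The upper bound holds even if all bins are required to have the same law.*

The order is $M^{-1/2}$ because the terms linear in $\epsilon$ cancel from (2.1). As a rough guide, the asymptotic upper bound corresponds to about 260 bins at ten percent contamination.

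### 4.2. Heavy contamination

A pairwise sum is uncontaminated with probability $(1-\epsilon)^2$, an instance of the propagation of outliers described by Alqallaf *et al.* [2]. Once this probability falls to $1/2$, the limiting matrix obeys no constraint beyond symmetry and a positive diagonal.

**Theorem 4.2.** *Fix $M\ge2$ and $\epsilon\in[0,1)$, and let the bin laws range over the $\epsilon$-contaminations of nondegenerate normal laws with arbitrary variances. Every symmetric $M\times M$ matrix with positive diagonal is a limiting matrix if and only if $\epsilon\ge1-1/\sqrt2$.*

## 5. CONCLUSIONS AND DISCUSSION

Within the pairwise family, and under our continuity assumptions, robustness and semidefiniteness can be combined only by giving up the off-diagonal elements of the limiting matrix. Changing the robust scale does not help, and neither does removing its centering.

The obstacle lies in the pairwise construction. If $\mathbf m$ is the vector of bin medians, then $\mathbf m\mathbf m'+\operatorname{diag}\{\operatorname{MAD}^2(\mathbf D_m)\}$ is robust and PSD. It has the same limit as the matrix of [4] when the bins are samples from normal laws.

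Our results concern the estimation stage only. They do not contradict the prediction results reported in [8], which also depend on the fitting stage and on the lifting of eigenvalues. We have not determined whether $\sqrt M\,\epsilon_M$ converges. We have also not treated the variant in which each bin is standardized before the sums are formed.

## A. APPENDIX – Proof of Theorem 3.1

Throughout the Appendix, $W=T^2$. In this section all laws are empirical. This class is closed under convolution, shifts and rescaling. Put $\ell(G)=K(\delta_1,G)$, and note that $W(\delta_a)=ca^2$ and $K(\delta_a,\delta_b)=cab$.

**Part 1 of the Proof:**

We first find how $W$ depends on a shift. For the three bins $\delta_1,\delta_a,G$, the quadratic form of the matrix vanishes at $(a,-1,0)'$. Since the matrix is PSD, it annihilates this vector. Its third row gives

$$K(\delta_a,G)=a\,\ell(G),\qquad\text{that is,}\qquad W(G+a)-W(G-a)=4a\,\ell(G). \tag{A.1}$$

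Fix $G$, and let $g(x)=W(G+x)$ and $u(x)=\ell(G+x)$. Applying (A.1) to $G+b$ gives

$$g(b+a)-g(b-a)=4a\,u(b).$$

This is the mean value equation of Aczél [1], which we solve directly. Splitting $g(b+2a)-g(b-2a)$ at $g(b)$ shows that $u(b+a)+u(b-a)=2u(b)$. Hence $u(nb)=u(0)+n[u(b)-u(0)]$ for positive integers $n$.

By Assumption 1, $g(x)/x^2=W(x^{-1}G+1)\to c$ as $|x|\to\infty$. For $b\neq0$ it follows that

$$u(b)-u(0)=\lim_{n\to\infty}\frac{u(nb)}{n}=\lim_{n\to\infty}\frac{g(2nb)-g(0)}{4n^2b}=cb .$$

Together with $g(2b)-g(0)=4b\,u(b)$, this yields

$$\ell(G+x)=\ell(G)+cx,\qquad W(G+x)=W(G)+2x\,\ell(G)+cx^2. \tag{A.2}$$

If $c=0$, the row of a PSD matrix belonging to the bin $\delta_1$ is zero, so $\ell=0$. Then $T$ is location invariant, and the theorem holds with $T_0=T$. From now on $c>0$.

**Part 2 of the Proof:**

Let $W_0=W-\ell^2/c$. It is nonnegative by semidefiniteness and location invariant by (A.2). For the bins $\delta_1,G+x,H$, the Schur complement of the first diagonal element is PSD. Therefore, for every $x$,

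$$\big|K(G+x,H)-\ell(G+x)\ell(H)/c\big|\le\sqrt{W_0(G)W_0(H)} .$$

By (A.2), the expression inside the absolute value is affine in $x$, with slope $\frac12[\ell(G*H)-\ell(G*\check H)]-\ell(H)$. As it is bounded, the slope is zero. Interchanging $G$ and $H$, we have the two equations

$$\ell(G*H)-\ell(G*\check H)=2\ell(H),\qquad \ell(G*H)-\ell(\check G*H)=2\ell(G). \tag{A.3}$$

By (A.1), $\ell(aG)=a^2K(\delta_{1/a},G)=a\,\ell(G)$ for $a\ne0$. In particular $\ell(\check G*H)=-\ell(G*\check H)$. Adding the equations in (A.3) now gives $\ell(G*H)=\ell(G)+\ell(H)$.

We finish by applying a limit theorem inside the additive functional, as in Virta [15]. Let $G$ have mean zero, and let $G_n$ be the law of the average of $n$ independent copies. Then $\ell(G)=\ell(G_n)$, and Assumption 1 gives

$$\ell(G_n)=\tfrac14\big[W(G_n+1)-W(\check G_n+1)\big]\to0 .$$

So $\ell$ vanishes at laws with mean zero. By (A.2), $\ell$ is $c$ times the mean. This proves (3.1) with $T_0=\sqrt{W_0}$, and the matrix identity follows from (2.1).

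Finally, adjoin the bin $\delta_1$ to any $M$ bins. The Schur complement of its diagonal element is $\hat{\boldsymbol\Sigma}^{(T)}_M-c\,\bar{\mathbf d}\bar{\mathbf d}'$, which proves the last assertion. □

## B. APPENDIX – Proof of Theorems 3.2 and 3.3

We begin with a consequence of repeating bins. Suppose that $\mathbf K=(K(F_i,F_j))_{i,j\le p}$ satisfies $\mathbf u'\mathbf K\mathbf u=-2\kappa<0$ for a unit vector $\mathbf u$. Take $N$ bins of each law, and give each bin of law $F_i$ the coefficient $u_i/\sqrt N$. At this unit vector, the quadratic form of the limiting matrix is

$$N\,\mathbf u'\mathbf K\mathbf u+\sum_iu_i^2\big[W(F_i)-K(F_i,F_i)\big]\le-\kappa N \tag{B.1}$$

for all large $N$.

Cases (a) and (b) exclude each other. By (B.1), it suffices to prove (a) under the hypothesis

$$K(F,F)\ge0,\qquad K(F,G)^2\le K(F,F)\,K(G,G)\qquad(F,G\in\mathcal G). \tag{B.2}$$

We show that a suitable class of laws is closed under enough operations to contain every law.

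**Part 1 of the Proof:**

If $A$ is symmetric about zero, then (2.1) gives

$$K(F*A,G)=K(F,G*A). \tag{B.3}$$

Let $\mathcal Z$ be the class of all laws $F$ such that $K(F,G)=0$ for every $G\in\mathcal G$. Equivalently, $W(F*G)=W(\check F*G)$ for every $G\in\mathcal G$. Convolving a member of $\mathcal G$ with any law gives a member of $\mathcal G$. Thus $\mathcal Z$ is weakly closed, by Assumption 2. It is also closed under convolution, since for $F_1,F_2\in\mathcal Z$,

$$W(F_1*F_2*G)=W(\check F_1*F_2*G)=W(\check F_1*\check F_2*G).$$

For any law $F$ and $s>0$, put $h_F(s)=K(F,F*N_s)=K(F*N_{s/2},F*N_{s/2})$. We claim that

$$F\in\mathcal Z\iff h_F(s)=0\ \text{ for all }s>0. \tag{B.4}$$

The forward implication is immediate. Conversely, every $G\in\mathcal G$ can be written as $G'*N_{s/2}$ with $G'\in\mathcal G$ and $s>0$. Then $K(F,G)=K(F*N_{s/2},G')$, which vanishes by (B.2).

**Part 2 of the Proof:**

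Here we use robustness to produce members of $\mathcal Z$. By continuity at $N_1$, there are $\epsilon_0\in(0,1)$ and $B<\infty$ such that $W\le B$ at every $\epsilon_0$-contamination of $N_1$. By rescaling, $W\le Bs$ at every $\epsilon_0$-contamination of $N_s$.

Let $F$ have mass at least $1-\epsilon_0/2$ at zero. Both $F*F*N_s$ and $F*\check F*N_s$ are $\epsilon_0$-contaminations of $N_s$, so $0\le h_F(s)\le Bs/4$. Apply (B.2) to $F*N_{a/2}$ and $F*N_{s-a/2}$, where $0<a<2s$. With (B.3) this gives

$$h_F(s)^2\le h_F(a)\,h_F(2s-a)\le\frac{B^2}{16}\,a\,(2s-a).$$

The first inequality is the familiar log-convexity of a positive definite function on a semigroup (Berg *et al.* [3]). Letting $a\downarrow0$ gives $h_F(s)=0$, so $F\in\mathcal Z$.

Write $\operatorname{CP}(\rho)$ for the compound Poisson law with finite jump measure $\rho$. It is the $n$-fold convolution of $\operatorname{CP}(\rho/n)$, whose mass at zero tends to one. Hence every compound Poisson law lies in $\mathcal Z$. So does every point mass $\delta_a$, being the weak limit of $a/n$ times a Poisson variable with mean $n$.

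**Part 3 of the Proof:**

Next we show that symmetric compound Poisson factors can be cancelled. Let $A$ be symmetric about zero, and suppose that $F*A*A\in\mathcal Z$. By (B.3),

$$h_{F*A}(s)=K(F*A*A,\,F*N_s)=0,$$

so $F*A\in\mathcal Z$ by (B.4).

Now suppose that $F*\operatorname{CP}(\rho)\in\mathcal Z$ with $\rho$ symmetric. Repeating the last step gives $F*\operatorname{CP}(2^{-n}\rho)\in\mathcal Z$ for every $n$. Since $\mathcal Z$ is closed, $F\in\mathcal Z$.

**Part 4 of the Proof:**

This part follows the treatment of quasi-infinitely divisible laws in Lindner *et al.* [9]. Let $F$ have finite support in a lattice $\tau\mathbb Z$, and put $P(z)=\sum_jF(\{j\tau\})z^j$.

Suppose first that $P$ has no zero on the unit circle, and let $w$ be its winding number there. In an annulus about the circle, $z^{-w}P(z)$ has an analytic logarithm that vanishes at $z=1$. Its Laurent coefficients $c_j$ are absolutely summable, and they are real because $P$ has real coefficients. Thus

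$$P(z)=z^w\exp\Big\{\sum_{j\ne0}c_j(z^j-1)\Big\}.$$

Put $a_j=|c_j|+|c_{-j}|$, so that $a_j=a_{-j}$ and $a_j+c_j\ge0$. Comparing characteristic functions gives

$$F*\operatorname{CP}\Big(\sum_{j\ne0}a_j\delta_{j\tau}\Big)=\delta_{w\tau}*\operatorname{CP}\Big(\sum_{j\ne0}(a_j+c_j)\delta_{j\tau}\Big),$$

where the sums denote measures with the stated masses. The right side lies in $\mathcal Z$ by Parts 1 and 2. Hence $F\in\mathcal Z$ by Part 3.

If $P$ has zeros on the circle, then $P(rz)/P(r)$ has none there for $r<1$ close to one. The corresponding laws converge to $F$ as $r\uparrow1$, so again $F\in\mathcal Z$. Finitely supported lattice laws are weakly dense. Therefore $\mathcal Z$ contains every law, which proves (a).

Finally, if (a) holds then so does (B.2), and hence $\delta_a\in\mathcal Z$. This says that $W(G+a)=W(G-a)$ for all $G\in\mathcal G$ and all $a$, so $T$ is location invariant on $\mathcal G$. This completes the proof of Theorem 3.2. □

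**Part 5 of the Proof (Theorem 3.3):**

Call a symmetric kernel PSD on a set if all its matrices at finitely many points of that set are PSD. Extension results of the following kind are known (see Neeb [11]), and we include a short proof.

**Lemma B.1.** *Let $\Omega\subset\mathbb R^k$ be open and connected, and let $R$ be symmetric and real analytic on $\Omega\times\Omega$. If $R$ is PSD on a nonempty open subset $U$, then it is PSD on $\Omega$.*

*Proof.* Fix $n$. Call $(x_1,\dots,x_n)\in\Omega^n$ *good* if the array $\partial_u^\alpha\partial_v^\beta R(x_i,x_j)$, with rows $(i,\alpha)$ and columns $(j,\beta)$, has PSD finite principal submatrices. The good set is closed in $\Omega^n$. If $R$ is PSD on an open set containing all the $x_i$, then the point is good, because derivatives are limits of finite differences.

Conversely, take a good point. Choose cubes about the $x_i$ so small that the Taylor series of $R$ at each $(x_i,x_j)$ converges absolutely to $R$ on the corresponding product. For points $y_a$, each in a cube with index $i(a)$, and real numbers $t_a$,

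$$\sum_{a,b}t_at_bR(y_a,y_b)=\lim_{L\to\infty}\sum_{i,j}\ \sum_{|\alpha|,|\beta|\le L}w_{i\alpha}w_{j\beta}\,\partial_u^\alpha\partial_v^\beta R(x_i,x_j)\ge0,$$

where $w_{i\alpha}=\sum_{a:\,i(a)=i}t_a(y_a-x_i)^\alpha/\alpha!$. So $R$ is PSD on the union of the cubes, and the good set is open. It contains $U^n$, and $\Omega^n$ is connected. Hence every point is good, and the terms with $\alpha=\beta=0$ give the result. □

In case (b), Parts 1–4 show that (B.2) fails for some $F,G\in\mathcal G$. On the open triangle $\Omega=\{u_1>0,\ u_2>0,\ u_1+u_2<1\}$, let $F_u$ be the mixture of $F_0,F,G$ with weights $1-u_1-u_2,\ u_1,\ u_2$. Put $R(u,v)=K(F_u,F_v)$.

Each of $F_u*F_v$ and $F_u*\check F_v$ is a mixture of nine fixed members of $\mathcal G$, with positive weights that are polynomials in $(u,v)$. So $R$ is analytic, by Assumption 3. Letting $u$ and $v$ approach the vertices belonging to $F$ and $G$, Assumption 2 shows that $R$ is not PSD on $\Omega$.

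By Lemma B.1, $R$ is not PSD on the subset where $u_1+u_2<\epsilon$. The laws $F_u$ in this subset are $\epsilon$-contaminations of $F_0$, and (B.1) completes the proof. □

## C. APPENDIX – Proof of Theorem 4.1

By location invariance, the normal laws may be centered at zero. Write $\Psi=N_2$, with density $\psi$, and put $d=\sqrt2\,q$. Then $\Psi[-d,d]=1/2$ and $\psi(d)=\phi(q)/\sqrt2$. All error terms are uniform in the contaminating laws as $\epsilon\to0$.

**Part 1 of the Proof:**

Let $F_i=(1-\epsilon)N_1+\epsilon H_i$, and let $P$ be $F_1*F_2$ or $F_1*\check F_2$. In total variation,

$$P=\Psi+\epsilon(A+B-2\Psi)+O(\epsilon^2),$$

where $A=H_1*N_1$, and $B$ is $H_2*N_1$ or its reflection. The densities of $A$ and $B$ are bounded by $\phi(0)$.

Since $P$ is within $2\epsilon$ of $\Psi$, its median $m$ and unscaled MAD $D$ satisfy $m=O(\epsilon)$ and $D=d+O(\epsilon)$. The atoms of $P$ have total mass at most $\epsilon^2$, so $P[m-D,m+D]=1/2+O(\epsilon^2)$. On expanding this equation, the term linear in $m$ cancels because $\psi$ is even. We obtain

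$$2\psi(d)(D-d)=\epsilon\big(1-A[-d,d]-B[-d,d]\big)+O(\epsilon^2).$$

The leading term is unchanged when $B$ is reflected. Hence $|K(F_1,F_2)|\le C\epsilon^2$ for an absolute constant $C$ and all small $\epsilon$.

The diagonal elements are $1+O(\epsilon)$. For small $\epsilon$, the matrix is therefore diagonally dominant when $C(M-1)\epsilon^2\le1/2$. This proves the lower bound.

**Part 2 of the Proof:**

Let $a=2d/3$ and $L=1/\epsilon$. Let $H$ put masses $\frac16,\frac13,\frac13,\frac16$ at the respective points

$$L,\qquad -L-a,\qquad L+2a,\qquad -L-3a,$$

and put $F=(1-\epsilon)N_1+\epsilon H$. Let $D^+$ and $D^-$ be the unscaled MADs of $F*F$ and $F*\check F$.

The law $H$ has half of its mass on each side of zero, at distance at least $L$. So, for $|x|\le1$, both convolutions have distribution function $(1-\epsilon)^2\Psi(-\infty,x]+\epsilon(1-\epsilon)+O(\epsilon^2)$. Their medians are therefore $O(\epsilon^2)$.

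On $(-2a,2a)$, the law $H*H$ has mass $w^+=4/9$, all at $\pm a$. On the same interval, $H*\check H$ has mass $w^-=5/18$, all at zero. The terms involving $H*N_1$ put exponentially small mass there. Since $a<d<2a$, for small $\epsilon$ we have

$$(1-\epsilon)^2\,\Psi[-D^\pm,D^\pm]+w^\pm\epsilon^2=\tfrac12+O(\epsilon^3).$$

Subtracting the two equations gives $2\psi(d)(D^+-D^-)=-\epsilon^2/6+O(\epsilon^3)$. Thus

$$K(F,F)=\frac{(D^++D^-)(D^+-D^-)}{4q^2}=-\frac{\epsilon^2}{12\,q\,\phi(q)}+O(\epsilon^3).$$

With $M$ bins of law $F$, the vector of ones is an eigenvector with eigenvalue $1+O(\epsilon)+(M-1)K(F,F)$. If $\epsilon=\gamma/\sqrt M$ with $\gamma^2>12q\phi(q)$, this eigenvalue is negative for large $M$. The contamination classes increase with $\epsilon$, so the upper bound follows. □

## D. APPENDIX – Proof of Theorem 4.2

**Part 1 of the Proof:**

Suppose that $\epsilon<1-1/\sqrt2$, and let the normal parts have variances $\sigma_m^2$. The constants below depend only on $\epsilon$.

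Since $(1-\epsilon)^2>1/2$, each of $F_i*F_j$ and $F_i*\check F_j$ gives mass more than $1/2$ to some interval of length $C_1(\sigma_i^2+\sigma_j^2)^{1/2}$. That interval contains the median, so its length bounds the unscaled MAD.

On the other hand, an interval of $F_m$-mass at least $1/2$ has normal mass at least $1/2-\epsilon$. Hence $\operatorname{MAD}(F_m)\ge C_2\sigma_m$ with $C_2>0$. Every limiting matrix $\mathbf A$ therefore satisfies $|A_{ij}|\le C_3(A_{ii}+A_{jj})$, and not all matrices occur.

**Part 2 of the Proof:**

For the converse it suffices to take $\epsilon=1-p$ with $p=1/\sqrt2$. Let $\mathbf A$ be symmetric with positive diagonal. We construct laws

$$F_m=p\,N_{\sigma_m^2}+\epsilon\eta\,\delta_0+\epsilon(1-\eta)J_m,$$

where $J_m$ is uniform on $2(M-1)$ distant points. The small atom at zero fixes all the medians. Near-cancellations between the distant points fix the MADs of the sums and differences.

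Put $w=\epsilon^2/[16(M-1)^2]$. For each $i<j$, choose $D_{ij}^+,D_{ij}^->0$ with

$$(D_{ij}^+)^2-(D_{ij}^-)^2=4q^2A_{ij}. \tag{D.1}$$

Choose them so large that $N_{A_{ii}+A_{jj}}$ has mass less than $w$ outside $[-D_{ij}^\pm,D_{ij}^\pm]$. Let $\tau>0$ be the smallest mass of $N_{(A_{ii}+A_{jj})/4}$ outside $[-D_{ij}^\pm,D_{ij}^\pm]$, over all pairs and both signs.

Put $\eta=\tau/8$, and let $t$ solve $p(2\Phi(t)-1)+\epsilon\eta=1/2$. Then $1/2\le2\Phi(t)-1<p$, so $q\le t<2q$. Define $\sigma_m=q\sqrt{A_{mm}}/t$, so that $A_{mm}/4\le\sigma_m^2\le A_{mm}$.

Number the pairs $i<j$ by $e=1,\dots,\binom M2$, and let $R=3\max D_{ij}^\pm$. For the pair with number $e$, assign points as follows:

$$J_i:\quad eL+D_{ij}^-,\quad -eL+D_{ij}^+-R;\qquad\qquad J_j:\quad eL,\quad -eL+D_{ij}^+-D_{ij}^- .$$

We let $L\to\infty$ with everything else fixed.

For large $L$, the law $F_m$ has less than half of its mass on each side of zero, so its median is zero. Its unscaled MAD is $\sigma_mt$, and hence $\operatorname{MAD}^2(F_m)=A_{mm}$.

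Now fix $i<j$, and let $D=D_{ij}^+$. The only atoms of $J_i*J_j$ that remain bounded are $D$ and $D-R$, and $D-R<-D$. The other atoms escape to $+\infty$ and $-\infty$ in equal numbers. The terms of $F_i*F_j$ with exactly one factor $J$ also send half of their mass in each direction. The terms with no factor $J$ are symmetric and have mass $\epsilon^2\eta^2$ at zero. Thus, for large $L$, the median of $F_i*F_j$ is zero.

The term with two normal factors has total mass $p^2=1/2$. Its mass in $[-D,D]$ lies between $(1-w)/2$ and $(1-\tau)/2$. The terms with a factor $\delta_0$ have total mass at most $2\epsilon\eta<\tau/4$. The atom at $D$ has mass at least $w$. Hence, for large $L$,

$$(F_i*F_j)(-D,D)\le\frac12-\frac\tau4+o(1)<\frac12,\qquad (F_i*F_j)[-D,D]\ge\frac12+\frac w2>\frac12 .$$

So the unscaled MAD of $F_i*F_j$ is exactly $D_{ij}^+$.

The bounded atoms of $J_i*\check J_j$ are $D_{ij}^-$ and $D_{ij}^--R$. The same argument shows that the unscaled MAD of $F_i*\check F_j$ is exactly $D_{ij}^-$. By (D.1), $K(F_i,F_j)=A_{ij}$. There are finitely many pairs, so one value of $L$ serves for all of them. □
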